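# Nearly optimal slack-dependent complexity for linearly constrained convex minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many component evaluations are needed to minimize the maximum of $m$ convex Lipschitz functions over a polytope, with the diameter and the Lipschitz constants normalized to one. Let the slack $\Delta_j$ be the amount by which the $j$-th component lies below the optimal value at some solution. Our method knows neither the solution nor the slacks, and finds an $\epsilon$-optimal point with $\tilde O(m+\epsilon^{-2}+\sum_j(\Delta_j+\epsilon)^{-2/3})$ expected evaluations. A deterministic version has the exponent $-1$ in place of $-2/3$. If the gradients are also Lipschitz, a deterministic version needs $\tilde O(m+\sum_j(\Delta_j+\epsilon)^{-1/2})$ evaluations. No strong convexity, error bound or uniqueness is assumed. For small $\epsilon$ and every prescribed vector of slacks below a fixed constant, each bound is optimal in high dimension, up to logarithms, among the randomized or deterministic methods, respectively, that evaluate at feasible points. Finally, if the components are shifted by independent random constants with densities at most $1/\sigma$, where $\sigma\le1$, then $\tilde O(m/\sigma+\epsilon^{-2})$ expected evaluations suffice.

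**Keywords** Minimax problems, Partial cutting-planes model, Level method, Oracle complexity, Smoothed analysis

**Mathematics subject classifications** 90C25, 90C47, 90C60

## 1. Introduction

The subject of this paper is the problem

$$f^*=\min_{x\in X}f(x),\qquad f(x)=\max\{f_j(x),\ j\in J\},\quad J=\{1,\dots,m\},\tag{1}$$

where $X\subset\mathbb R^n$ is a nonempty polytope given by linear inequalities and the components $f_j:\mathbb R^n\to\mathbb R$ are convex. An *evaluation* returns the value and one subgradient of one component at one point of $X$. In scenario-based design, uniform approximation and worst-case learning, $m$ is large and evaluations are the main expense.

Gaudioso et al. [9] observed that a bundle method can make a null step after evaluating only some of the components; see also Kiwiel [12]. Tang, Chen and Jian [21] extended this partial bundle method to linear constraints and simplified its descent test. They report savings in practice, and obtain them by first testing the components that failed earlier tests. Their analysis does not depend on this rule and does not quantify the savings. Working-set methods such as [24] rest on the same expectation, that a component lying well below the maximum at the solution should be cheap.

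The standard complexity bounds do not reflect this expectation. In normalized units the subgradient method uses $O(m\epsilon^{-2})$ evaluations, and Nesterov's method [18] uses $O(m\epsilon^{-1/2})$ for smooth components. Carmon et al. [5] proved the lower bound $\Omega(m\epsilon^{-2/3})$ for randomized methods, and Asi et al. [1] attained $\tilde O(m\epsilon^{-2/3}+\epsilon^{-2})$. Randomized methods for smooth components are given in [6]. All these bounds charge every component as if it were active. Gladin et al. [10] obtain an instance-dependent bound in a different situation, where many components are nearly maximal throughout a level set.

We determine what an inactive component costs. Let $x^*$ be any solution of (1), and let $\Delta_j=f^*-f_j(x^*)$. Table I gives our bounds under the normalization of Section 2.

Table I. Number of evaluations, up to logarithmic factors

| Components | Method | This paper | Bound quoted above |
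|---|---|---|---|
| Lipschitz | randomized | $m+\epsilon^{-2}+\sum_j(\Delta_j+\epsilon)^{-2/3}$ | $m\epsilon^{-2/3}+\epsilon^{-2}$ |
| Lipschitz | deterministic | $m+\epsilon^{-2}+\sum_j(\Delta_j+\epsilon)^{-1}$ | $m\epsilon^{-2}$ |
| also smooth | deterministic | $m+\sum_j(\Delta_j+\epsilon)^{-1/2}$ | $m\epsilon^{-1/2}$ |

The main features of these results are the following.

(i) The method is not given the slacks, and the bounds hold with the most favorable solution $x^*$ (Theorem 1). It does not have to identify an active set, and a component may be cheap although it is active at other solutions.

(ii) All trial points are feasible, and the returned point is always $\epsilon$-optimal. Randomization affects only the cost.

(iii) If $\Delta_j+\epsilon\le2^{-8}$ for all $j$, each row is optimal up to logarithms over the high-dimensional problems with these slacks, even for a method that is told them (Theorem 2).

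(iv) The gain can be large. For the evenly spread slacks $\Delta_j=(j-1)/m$, the three rows become $\tilde O(m+\epsilon^{-2})$, $\tilde O(m+\epsilon^{-2})$ and $\tilde O(m+\epsilon^{-1/2})$.

(v) Every problem has favorable slacks after a random perturbation. If the components are shifted by independent constants with densities at most $1/\sigma$, $\sigma\le1$, the randomized method uses $\tilde O(m/\sigma+\epsilon^{-2})$ expected evaluations (Theorem 3).

Gap-dependent bounds are familiar in best-arm identification [8] and Lipschitz optimization [2], where the gaps are those of a fixed function. Here they belong to an unknown point that the iterates need not approach. To our knowledge, no such characterization was known for (1).

Section 2 collects the tools, and Section 3 states the algorithm. Its subproblem is solved in Section 4. Sections 5 and 6 contain the upper and lower bounds, Section 7 treats perturbed problems, and Section 8 concludes. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for the projection onto $X$, and $t_+=\max\{t,0\}$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of $\ln(2m/\epsilon)$.

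## 2. Preliminaries

### 2.1. Assumptions and slacks

**Assumption 1**
The diameter of $X$ is at most $1$, all subgradients of the components at points of $X$ have norm at most $1$, and $0<\epsilon\le1/2$.

This is only a scaling. With diameter $R$ and subgradient bound $L$, one divides $\epsilon$ and the slacks by $LR$. The next assumption is used only where it is named.

**Assumption 2**
The components are differentiable, and their gradients are $1$-Lipschitz on $X$.

For $p\in[1/2,1]$ define

$$H_p=\inf\Big\{\sum_{j\in J}\big(f^*+\epsilon-f_j(u)\big)^{-p}:\ u\in X,\ f(u)<f^*+\epsilon\Big\}.$$

Taking $u=x^*$ gives

$$H_p\le\sum_{j\in J}(\Delta_j+\epsilon)^{-p}\le m\epsilon^{-p}.\tag{2}$$

### 2.2. Nested quadratic programs

The linearization of $f_j$ obtained by an evaluation at $z$ is denoted by $\bar f_j(\cdot\,;z)$. It is a minorant of $f_j$.

Fix $x\in X$, closed convex sets $X=X_0\supseteq X_1\supseteq\cdots$, and finite convex functions $\phi_1,\phi_2,\dots\ge0$. While $X_t\ne\emptyset$, let $z_t$ and $q_t$ be the solution and the value of

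$$\min_{y\in X_t}\ \tfrac12\|y-x\|^2+\phi_1(y)+\dots+\phi_t(y).\tag{3}$$

Thus $z_0=x$ and $q_0=0$. In our applications $X_t$ is a level set of a partial cutting-planes model and $\phi_t$ is polyhedral, so (3) is a quadratic program.

**Lemma 1**
If $r<t$ and $X_t\neq\emptyset$, then $q_t-q_r\ge\frac12\|z_t-z_r\|^2+\phi_t(z_t)$.

*Proof*
The $r$-th objective is $1$-strongly convex, and $z_t\in X_r$. Its value at $z_t$ is therefore at least $q_r+\frac12\|z_t-z_r\|^2$. Now add $\phi_{r+1}(z_t),\dots,\phi_t(z_t)\ge0$. □

### 2.3. The level subproblem

The data of a *level subproblem* are a point $x\in X$, a level $\ell\ge f(x)-1$, tolerances $\rho_j\in(0,1]$, and a penalty

$$\psi(y)=\sum_{j\in J}c_j\,(f_j(y)-\ell_j)_+,\qquad c_j\ge0,\quad\sum_jc_j\rho_j\le1.$$

Put $\rho=\min_j\rho_j$ and $c=\sum_jc_j$. Then $c\le1/\rho$, and $(f_j-\ell)_+\le2$ on $X$. We require that

$$\text{either}\quad c=0,\qquad\text{or}\quad f(x)\le\ell\ \text{ and }\ \psi(x)\le66.\tag{4}$$

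A *level solver* either declares correctly that $f^*>\ell$, or returns $z\in X$ with

$$f_j(z)\le\ell+\rho_j,\qquad j\in J.\tag{5}$$

When $c>0$ the declaration is impossible, and the returned point must also satisfy

$$\mathbb E\,\psi(z)\le2\psi(v)+\tfrac1{20}\qquad\text{for each fixed }v\in X\text{ with }f(v)\le\ell.\tag{6}$$

In Section 4 we construct solvers whose cost is governed by $\sum_j\rho_j^{-p}$.

## 3. The algorithm

A component with a large slack at the current point may be given a large tolerance, because the next point keeps a fixed share of the current one. The cost of an iteration is then governed by a sum of inverse powers of the current slacks. This sum is a barrier function, and the algorithm reduces it together with the optimality gap.

**Algorithm 1**

**Step 0. Initialization.** Choose $x^0\in X$, $p\in[1/2,1]$ and a level solver. Set $G_0=1$ and $k=0$.

**Step 1. Stopping criterion.** If $G_k\le\epsilon$, return $x^k$.

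**Step 2. Slack computation.** Evaluate all components at $x^k$, and set

$$s_j=f(x^k)-f_j(x^k)+G_k,\qquad\Phi_k=\sum_js_j^{-p},\qquad\rho_j=\min\{1,s_j/16\}.$$

**Step 3. Lowering.** Call the solver with $x=x^k$, $\ell=f(x^k)-G_k/2$ and $c=0$. Let $z'$ be the returned point. If it declares $f^*>\ell$, let $z'=x^k$.

**Step 4. Centering.** Call the solver with $x=x^k$, $\ell=f(x^k)+G_k/16$ and

$$c_j=s_j^{-p-1}/\Phi_k,\qquad\ell_j=f(x^k)-66s_j.$$

Let $z''$ be the returned point.

**Step 5. Updating.** Set $x^{k+1}=\frac12x^k+\frac14z'+\frac14z''$ and $G_{k+1}=\frac{15}{16}G_k$. Increase $k$ by one and go to Step 1.

In Step 4 we have $\sum_jc_js_j=1$, so the requirements of Section 2.3 hold. In the next two lemmas we write $U=f(x^k)$ and $G=G_k$, and $s_j^+$ is the value of $s_j$ at $(x^{k+1},G_{k+1})$. Note that $f_j(x^k)=U+G-s_j$ and $s_j\ge G$.

**Lemma 2**
(Gap reduction). For all $k$ we have $f(x^k)-f^*\le G_k$. Moreover, $s_j^+\ge s_j/5$ for every $j$, and $s_j^+\ge16s_j$ whenever $f_j(z'')\le U-65s_j$.

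*Proof*
Assumption 1 gives the first claim for $k=0$. Suppose that it holds for $k$. By (5), $f_j(z'')\le U+s_j/8$.

If the solver returns a point in Step 3, then $f_j(z')\le U-G/2+s_j/8$, and by convexity

$$f_j(x^{k+1})\le U+\tfrac38G-\tfrac7{16}s_j\le U-\tfrac1{16}G.$$

Otherwise $U-f^*<G/2$ and

$$f_j(x^{k+1})\le U+\tfrac34G-\tfrac{23}{32}s_j\le U+\tfrac1{32}G.$$

In both cases $f(x^{k+1})-f^*\le G_{k+1}$.

Since $f(x^{k+1})\ge f^*\ge U-G$, we have

$$s_j^+\ge U-\tfrac1{16}G-f_j(x^{k+1}).\tag{7}$$

In both cases this gives $s_j^+\ge\frac7{16}s_j-\frac{13}{16}G$. Averaging with $s_j^+\ge\frac{15}{16}G$ yields $s_j^+\ge\frac7{32}s_j\ge s_j/5$.

Finally, let $f_j(z'')\le U-65s_j$. As $f_j(x^k)\le U$ and $f_j(z')\le U+s_j/8$, we get $f_j(x^{k+1})\le U+\frac1{32}s_j-\frac{65}4s_j$. Then (7) gives $s_j^+\ge16s_j$. □

**Lemma 3**
(Centering property). For every iteration $k$, $\ \mathbb E\,\Phi_k\le m+2\cdot10^6H_p$.

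*Proof*
If $f_j(z'')>U-65s_j$, then $j$ contributes at least $s_j^{-p}/\Phi_k$ to $\psi(z'')$. Since $16^{-p}\le1/4$ and $5^p\le5$, Lemma 2 implies

$$\Phi_{k+1}\le\tfrac14\Phi_k+5\Phi_k\psi(z'').\tag{8}$$

Take $u\in X$ with $d_j:=f^*+\epsilon-f_j(u)>0$ for all $j$, and put $v=\frac{15}{16}x^*+\frac1{16}u$. Because $\epsilon<G$,

$$f_j(v)\le U+\tfrac1{16}(G-d_j).$$

Hence $v$ is admissible in (6), and $f_j(v)-\ell_j\le67s_j-d_j/16$. The last quantity is positive only if $d_j<1072s_j$, and then $s_j^{-p}\le1072\,d_j^{-p}$. Therefore

$$\Phi_k\psi(v)\le67\cdot1072\sum_jd_j^{-p}.$$

Insert (6) in (8) and take the infimum over $u$. This gives $\mathbb E\,\Phi_{k+1}\le\frac12\mathbb E\,\Phi_k+10^6H_p$. Since $\Phi_0\le m$, the claim follows by induction. □

**Remark 1**
(1) No component is ever discarded, and $x^k$ need not be close to the point $u$ that makes $H_p$ small. Unlike in [21], the values $f(x^k)$ need not decrease monotonically.

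(2) Alternating level reduction with centering goes back to Huard [11], and the two outcomes of Step 3 are those of level methods [16]. The point here is to use the cost of an iteration as the barrier.

## 4. Three level solvers

In each solver a component has its own partition of the iterations into consecutive *windows*. A larger tolerance permits longer windows.

### 4.1. Smooth components

The first solver is an accelerated level method in the style of Lan [13], with the fixed prox-center of [3]. Its components are linearized at different rates, as in gradient sliding [14].

**Algorithm 2**

**Step 0. Initialization.** Let $n_j$ be the least power of two with $n_j\ge10^3\rho_j^{-1/2}$, and let $T=\max_jn_j$. Split $\{1,\dots,T\}$ into $n_j$ windows of length $P_j=T/n_j$. Write $\hat z_t=t^{-2}\sum_{r=1}^t(2r-1)z_r$ and $\hat z_0=x$. Set $t=1$.

**Step 1. Partial model updating.** For each $j$ with a window $(t_0,t_1]$ that begins at $t=t_0+1$, linearize $f_j$ at

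$$y=\big(t_0^2\,\hat z_{t_0}+(t_1^2-t_0^2)\,z_{t_0}\big)/t_1^2.$$

Denote this linearization by $\bar f_j^{\,r}$ for all $r\in(t_0,t_1]$.

**Step 2. Trial point finding.** Set

$$X_t=\{y\in X_{t-1}:\bar f_j^{\,t}(y)\le\ell,\ j\in J\},\qquad\phi_t=\frac{40(2t-1)}{T^2}\sum_jc_j(\bar f_j^{\,t}-\ell_j)_+.$$

If $X_t=\emptyset$, declare $f^*>\ell$. Otherwise compute $z_t$ from (3).

**Step 3. Stopping criterion.** If $t=T$, return $z=\hat z_T$. Otherwise increase $t$ and go to Step 1.

**Lemma 4**
Under Assumptions 1 and 2, Algorithm 2 is a level solver and uses $O(\sum_j\rho_j^{-1/2})$ evaluations.

*Proof*
There are at most $\sum_jn_j$ evaluations. Every $v\in X$ with $f(v)\le\ell$ lies in all $X_t$, so a declaration is correct, and $q_T\le\frac12+40\psi(v)$. By (4), $q_T\le\frac12$ if $c=0$, and $q_T\le40\psi(x)\le2640$ otherwise.

Consider a window $(t_0,t_1]$ of $j$ with linearization point $y$. Then

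$$\hat z_{t_1}-y=t_1^{-2}\sum_{t_0<t\le t_1}(2t-1)(z_t-z_{t_0}).$$

By Lemma 1 and $t_1^2-t_0^2\le2t_1P_j$, we have $t_1^2\|\hat z_{t_1}-y\|^2\le8P_j^2(q_{t_1}-q_{t_0})$. Smoothness and convexity now give

$$t_1^2f_j(\hat z_{t_1})\le t_0^2f_j(\hat z_{t_0})+\sum_{t_0<t\le t_1}(2t-1)\bar f_j^{\,t}(z_t)+4P_j^2(q_{t_1}-q_{t_0}).$$

Sum over the windows and use $4q_T/n_j^2\le\rho_j/40$ to obtain

$$f_j(z)\le\sum_{t=1}^T\frac{2t-1}{T^2}\bar f_j^{\,t}(z_t)+\frac{\rho_j}{40}.$$

This proves (5), because $z_t\in X_t$. It also gives $\psi(z)\le\frac1{40}\sum_t\phi_t(z_t)+\frac1{40}$. By Lemma 1, $\sum_t\phi_t(z_t)\le q_T\le\frac12+40\psi(v)$, and (6) follows. □

### 4.2. Nonsmooth components and random cuts

The second solver adds at most two sampled cuts per iteration. It favors components that were violated earlier, by multiplicative reweighting as in [7, 19]. Reusing old values while the trial points move little is the idea behind the ball method of [5]. Here every component decides separately when its value has become too old.

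**Algorithm 3**

**Step 0. Initialization.** Put $\Lambda=4\ln(2m)$, $N=\lceil2\cdot10^6\rho^{-2}+3\Lambda/\rho\rceil$ and $\eta_j=\Lambda/(\rho_jN)$. Set all $w_j=1$, $X_0=X$, $z_0=x$ and $t=0$, with no window open. Write $W=\sum_jw_j$.

**Step 1. Window opening.** For each $j$ without an open window, open one, evaluate $f_j(z_t)$, and set $t_j=t$ and $A_j=0$.

**Step 2. Trial point finding.** Draw $j$ with probability $w_j/W$, and set

$$X_{t+1}=\{y\in X_t:\bar f_j(y;z_t)\le\ell\}.$$

If $c>0$, draw $i$ with probability $c_i/c$ and set $\phi_{t+1}=\frac{40c}N(\bar f_i(\cdot\,;z_t)-\ell_i)_+$. Otherwise set $\phi_{t+1}=0$. If $X_{t+1}=\emptyset$, declare $f^*>\ell$. Otherwise compute $z_{t+1}$ from (3).

**Step 3. Window closing.** For each $j$, add

$$\eta_j\big[(f_j(z_{t_j})-\ell)_++\|z_t-z_{t_j}\|\big]$$

to $A_j$. If $A_j\ge1$ or $t=N-1$, close the window $I=\{t_j,\dots,t\}$. To do so, evaluate $f_j$ at the mean $z_I$ of the points $z_r$, $r\in I$, and multiply $w_j$ by $e^{\alpha_I}$, where

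$$\alpha_I=\eta_j|I|\,(f_j(z_I)-\ell)_+.$$

**Step 4. Stopping criterion.** Increase $t$. If $t<N$, go to Step 1. If $\ln W\le\Lambda$, return the mean $z$ of $z_0,\dots,z_{N-1}$. Otherwise begin a new run at Step 0.

**Lemma 5**
Under Assumption 1, Algorithm 3 is a level solver. Its expected number of evaluations is $O(\rho^{-2}+\Lambda\sum_j\rho_j^{-2/3})$.

*Proof*
Declarations are correct as before. If a point is returned, Jensen's inequality gives

$$\eta_jN(f_j(z)-\ell)\le\sum_I\alpha_I=\ln w_j\le\Lambda,$$

where the sum is over the windows of $j$. This is (5). We now analyze one run, conditionally on the earlier ones.

*The weights.* Let $\bar q$ be the last value of (3) that is computed. If $c=0$, then $\bar q\le\frac12$. If $c>0$, then $\bar q\le\sum_t\phi_t(x)$. So in both cases $\mathbb E\,\bar q\le2640$.

Let $\nu_t=(f_j(z_t)-\ell)_+$ for the index $j$ drawn in iteration $t$. If $X_{t+1}\ne\emptyset$, the new cut forces $\|z_{t+1}-z_t\|\ge\nu_t$. Lemma 1 thus gives $\sum_t\nu_t^2\le2\bar q+4$, where the $4$ covers a final infeasible step. Hence $\mathbb E\sum_t\nu_t\le73\sqrt N$.

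Each addition to $A_j$ is at most $3\eta_j\le1$. For every closed window, therefore,

$$\alpha_I\le\eta_j\sum_{r\in I}(f_j(z_r)-\ell)_+\le A_j\le2,$$

and so $e^{\alpha_I}-1\le4\alpha_I$. Let $W_t$ be the total weight used in iteration $t$. It is nondecreasing in $t$, and $w_j$ is constant within a window. Summing over the windows closed in iteration $t$, we obtain

$$\ln W_{t+1}-\ln W_t\le\frac{W_{t+1}-W_t}{W_t}\le\frac{4\Lambda}{\rho N}\sum_{(j,I)}\ \sum_{r\in I}\frac{w_j}{W_r}(f_j(z_r)-\ell)_+.$$

For fixed $r$, the sum of the last summand over all $j$ is the conditional expectation of $\nu_r$. The final weight consequently satisfies

$$\mathbb E\ln W\le\ln m+\frac{292\Lambda}{\rho\sqrt N}\le\frac\Lambda2.$$

By Markov's inequality a run is followed by another with probability at most $1/2$. The expected number of runs is at most $2$.

*The windows.* For a window $I$ of $j$ with first index $t_j$, let $d_I=\max_{r\in I}\|z_r-z_{t_j}\|$. Lemma 1 gives $\sum_Id_I^2\le2\bar q$. All windows of $j$ except possibly the last satisfy

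$$1\le A_j\le\alpha_I+2\eta_j|I|d_I.$$

At most $2\ln W$ of them have $\alpha_I\ge\frac12$. The others have $|I|d_I\ge1/(4\eta_j)$. By Hölder's inequality their number is at most

$$(4\eta_j)^{2/3}\sum_I|I|^{2/3}d_I^{2/3}\le(4\eta_jN)^{2/3}(2\bar q)^{1/3}=(4\Lambda/\rho_j)^{2/3}(2\bar q)^{1/3}.$$

Each window and each iteration costs at most two evaluations. Since $N=O(\rho^{-2}+\Lambda^2)$ and $\Lambda=O(m)$, the cost bound follows.

*The penalty.* Let $c>0$ and $f(v)\le\ell$. The function $\phi_{t+1}$ is $40/(N\rho)$-Lipschitz, so Lemma 1 implies

$$q_{t+1}-q_t\ge\phi_{t+1}(z_t)-800/(N\rho)^2.$$

Together with $q_N\le\frac12+\sum_t\phi_{t+1}(v)$, this gives $\sum_t\phi_{t+1}(z_t)\le\sum_t\phi_{t+1}(v)+1$. The conditional expectation of $\phi_{t+1}(z_t)$ is $\frac{40}N\psi(z_t)$, and that of $\phi_{t+1}(v)$ is at most $\frac{40}N\psi(v)$. Thus the mean point of a run has expected penalty at most $\psi(v)+\frac1{40}$. As $\psi\ge0$, summing over the runs gives (6). □

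### 4.3. Nonsmooth components without randomization

The third solver visits each component once per window. Multipliers force the mean of the points where a component was evaluated to stay close to one common mean. Consensus multipliers are used with subgradient steps in [15], and at several rates in [23]. Here a single point travels through all the components.

Let $K$ be the number of distinct values of $\lceil\log_2(1/\rho_j)\rceil$, and put

$$\kappa=40(8+K),\quad\theta=\frac1{67\kappa},\quad D=\Big\lceil\frac{40}\theta\ln\frac{3m}\theta\Big\rceil,\quad n_j=D\,2^{\lceil\log_2(1/\rho_j)\rceil},\quad T=\max_jn_j.$$

Split the rounds $1,\dots,T$ into $n_j$ windows of length $P_j=T/n_j$. Components with equal $n_j$ form a *class*. Each class has an anchor point, denoted by $a_j$ for any member $j$. Each component has a vector $e_j$ and a number $h_j$, which determine

$$\omega_j=\frac\theta{3m}\exp\Big(\sqrt{1+\|e_j\|^2}+h_j\Big),\qquad\gamma_j=\frac{\omega_je_j}{\sqrt{1+\|e_j\|^2}},\qquad\Omega=\sum_j\omega_j.$$

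Let $F$ be a vector field with $\|F\|\le\mu$ on $X$. A *move* consists of $k=\lceil\mu T\rceil$ successive steps $y\leftarrow\Pi_X(y-F(y)/k)$. We write $\operatorname{avg}$ for the mean over the $k$ points at which $F$ is computed. Nonexpansiveness of the projection gives, for $v\in X$,

$$\operatorname{avg}\langle F(y),y-v\rangle\le\tfrac12\|y_{\rm start}-v\|^2-\tfrac12\|y_{\rm end}-v\|^2+\frac\mu{2T}.\tag{9}$$

**Algorithm 4**

**Step 0. Initialization.** Set $y$ and all anchors equal to $x$. Set $e_j=0$, $h_j=0$ and $t=1$.

**Step 1. Visiting.** For each $j$ with a window $I$ beginning at $t$, make a move with $\mu=4\omega_j+\kappa c_j/n_j$ and

$$F_j(y)=\gamma_j+\tfrac12\omega_j(y-a_j)+g(y).$$

Here $g(y)$ is a subgradient of $2\omega_j(f_j-\ell)_++(\kappa c_j/n_j)(f_j-\ell_j)_+$ at $y$. Record

$$y_{jI}=\operatorname{avg}y,\qquad\nu_{jI}=\operatorname{avg}(f_j(y)-\ell)_+,\qquad\beta_{jI}=\operatorname{avg}(f_j(y)-\ell_j)_+.$$

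**Step 2. Common move.** Make a move with $\mu=2$ and

$$F_0(y)=\sum_jP_j^{-1}\big[\tfrac12\omega_j(y-a_j)-\gamma_j\big].$$

It needs no evaluations. Record $z_t=\operatorname{avg}y$.

**Step 3. Window closing.** For each class with a window $I$ ending at $t$, let $z_I$ be the mean of $z_r$, $r\in I$. Replace its anchor $a$ by

$$a^+=a+\sum_j\tfrac12\omega_j(y_{jI}+z_I-2a),$$

where the sum is over the class. Then, for each member $j$, add $\theta(y_{jI}-z_I)$ to $e_j$ and $\theta\nu_{jI}$ to $h_j$.

**Step 4. Stopping criterion.** If $\Omega>1$, declare $f^*>\ell$. If $t=T$, return the mean $z$ of $z_1,\dots,z_T$. Otherwise increase $t$ and go to Step 1.

**Lemma 6**
Under Assumption 1, Algorithm 4 is a level solver and uses $O(D^2\rho^{-2}+D\sum_j\rho_j^{-1})$ evaluations.

*Proof*
Initially $\Omega\le\theta$, and every round starts with $\Omega\le1$. Hence the stated bounds on the fields hold, and the anchors remain in $X$. The values $\mu$ of all visits sum to at most $4T+\kappa c\le5T$. There are thus at most $\sum_jn_j+5T^2$ evaluations.

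Fix $v\in X$ with $f(v)\le\ell$, if there is one, and consider the end of any round. Summing (9) over all moves so far gives

$$\sum_{\rm moves}\operatorname{avg}\langle F(y),y-v\rangle\le\tfrac12+\tfrac72=4.\tag{10}$$

Write the left side as $\sum_{j,I}E_{jI}$. Here $E_{jI}$ collects the visit of $j$ in its window $I$ and the $j$-th summand of $F_0$ in the rounds of $I$.

*Closed windows.* Put $d=y_{jI}-z_I$, and let $a,\omega_j,\gamma_j$ have the values used during $I$. We use convexity and the identity $\langle y-a,y-v\rangle=\|y-a\|^2+\langle y-a,a-v\rangle$ to get

$$\begin{aligned}E_{jI}\ge{}&\langle\gamma_j,d\rangle+2\omega_j\nu_{jI}+\frac{\kappa c_j}{n_j}\big[\beta_{jI}-(f_j(v)-\ell_j)_+\big]\\&+\tfrac12\omega_j\big[\|y_{jI}-a\|^2+\|z_I-a\|^2\big]+\tfrac12\omega_j\langle y_{jI}+z_I-2a,\,a-v\rangle.\end{aligned}$$

Summed over the class, the second line equals $S+\langle a^+-a,a-v\rangle$, where $S$ is the sum of its quadratic terms. Since $\Omega\le1$, the Cauchy–Schwarz inequality gives $\|a^+-a\|^2\le S$. Also $S\ge\frac14\sum_j\omega_j\|d\|^2$. The sum of the second line is therefore at least

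$$\tfrac18\sum_j\omega_j\|d\|^2+\tfrac12\|a^+-v\|^2-\tfrac12\|a-v\|^2.$$

Let $\xi$ be the change of $\ln\omega_j$ when $I$ is closed. The function $\sqrt{1+\|e\|^2}$ and its gradient are $1$-Lipschitz, so

$$\xi\le\theta\langle\gamma_j/\omega_j,d\rangle+\tfrac12\theta^2\|d\|^2+\theta\nu_{jI},\qquad\xi^2\le2\theta^2\|d\|^2+4\theta^2\nu_{jI}\le1.$$

From $e^\xi-1\le\xi+\xi^2$ and $\theta\le1/20$, the new weight $\omega_j^+$ satisfies

$$(\omega_j^+-\omega_j)/\theta\le\langle\gamma_j,d\rangle+\tfrac18\omega_j\|d\|^2+2\omega_j\nu_{jI}.$$

*Open windows.* Each $j$ has at most one, and for it

$$E_{jI}\ge-3\omega_j-\frac{\kappa c_j}{n_j}(f_j(v)-\ell_j)_+.$$

Insert these estimates in (10). The weights telescope from an initial total of at most $\theta$. The anchor terms telescope to at least $-K/2$. We obtain

$$\frac\Omega\theta+\kappa\sum_j\frac{c_j}{n_j}\sum_{I\text{ closed}}\beta_{jI}\le8+\frac K2+\kappa\psi(v)\le\kappa\Big(\psi(v)+\frac1{40}\Big).\tag{11}$$

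If $f^*\le\ell$, then (4) provides such a $v$ with $\psi(v)\le66$, and (11) gives $\Omega\le1$. A declaration is therefore correct.

Suppose that $z$ is returned, and let $\hat y_j$ be the mean of the points $y_{jI}$. Then $e_j=\theta n_j(\hat y_j-z)$ and $h_j\ge\theta n_j(f_j(\hat y_j)-\ell)_+$. As $\omega_j\le1$,

$$\|\hat y_j-z\|+(f_j(\hat y_j)-\ell)_+\le\frac{\ln(3m/\theta)}{\theta n_j}\le\frac{\rho_j}{40}.$$

This proves (5). By convexity it also gives $\psi(z)\le\sum_j(c_j/n_j)\sum_I\beta_{jI}+\frac1{40}$, so (11) proves (6). □

## 5. Global convergence and complexity

**Theorem 1**
Let Assumption 1 hold, and put $\lambda=\ln(2m/\epsilon)$. In each case below, Algorithm 1 returns $x\in X$ with $f(x)\le f^*+\epsilon$ and evaluates components only at points of $X$.

(i) With $p=2/3$ and Algorithm 3, the expected number of evaluations is
$$O\big(\epsilon^{-2}+\lambda^2(m+H_{2/3})\big).$$

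(ii) With $p=1$ and Algorithm 4, the number of evaluations is
$$O\big(\lambda^4\epsilon^{-2}+\lambda^3(m+H_1)\big).$$

(iii) If Assumption 2 also holds, then with $p=1/2$ and Algorithm 2 the number of evaluations is
$$O\big((m+H_{1/2})\ln(1/\epsilon)\big).$$

*Proof*
Correctness follows from Lemma 2. There are $O(\ln(1/\epsilon))$ iterations, and $\sum_kG_k^{-2}=O(\epsilon^{-2})$. Iteration $k$ consists of $m$ evaluations and two calls to the solver, with

$$\rho=G_k/16,\qquad\sum_j\rho_j^{-p}\le m+16\Phi_k.$$

Moreover, $\Lambda=O(\lambda)$ and $D=O(\lambda^2)$. Combine Lemma 3 with Lemmas 5, 6 and 4, respectively. □

Table I follows from Theorem 1 and (2).

## 6. Lower bounds

Given $\Delta_j\ge0$ with $\min_j\Delta_j=0$, let $\mathcal P(\Delta)$ be the class of problems, in any dimension, that satisfy Assumption 1 and have a solution whose slacks are exactly $\Delta_1,\dots,\Delta_m$. A method may know $\Delta$ and $X$. We adapt the constructions of [5, 17, 22] to polytopes and prescribed slacks.

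**Theorem 2**
Suppose that $\Delta_j+\epsilon\le2^{-8}$ for all $j$, and put

$$B_p=\frac1{\ln(1/\epsilon)}\sum_j(\Delta_j+\epsilon)^{-p}.$$

Consider a method that makes at most $Q$ evaluations, all at points of $X$.

(i) If it is randomized and finds an $\epsilon$-optimal point with probability at least $2/3$ on every problem in $\mathcal P(\Delta)$, then $Q=\Omega(\epsilon^{-2}+B_{2/3})$.

(ii) If it is deterministic and succeeds on all of $\mathcal P(\Delta)$, then $Q=\Omega(\epsilon^{-2}+B_1)$.

(iii) If it is deterministic and succeeds on all problems in $\mathcal P(\Delta)$ that satisfy Assumption 2, then $Q=\Omega(B_{1/2})$.

*Proof*
*The problems.* For an integer $M\ge1$, put $a=(2M)^{-1/2}$ and $\tau=a/(4M)$. Take $M$ blocks of $n_0$ variables, with $n_0$ large. Let $X$ consist of the nonnegative vectors whose entries sum to $a$ in each block. Its diameter is $1$.

Choose a position $\pi_i$ in block $i$, write $x_{[i]}$ for the entry there, and set $x_{[0]}=a$. Let $x^*\in X$ have $x^*_{[i]}=a$ for all $i$. Call $x\in X$ *low at $i$* if $x_{[i]}<\tau$. A given point is low at $i$ for all but at most $4M$ choices of $\pi_i$.

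We take $f_j=g_j-\Delta_j$, where $g_j\ge0$ and $g_j(x^*)=0$. Then $f^*=0$, and the slacks at $x^*$ are $\Delta_j$. The oracle returns the subgradient of least norm, so its answer depends only on the function near the query point.

*The term $\epsilon^{-2}$.* Let $M=\lfloor1/(16\epsilon^2)\rfloor$, choose the $\pi_i$ independently and uniformly, and set

$$g_j=\max_i(a-x_{[i]}-i\tau)_+,\qquad j\in J.$$

Suppose that $Q<M$. In an auxiliary experiment, answer the $t$-th query using only the first $t$ terms. The $t$-th query is then independent of $\pi_t$, and the output is independent of $\pi_M$. For large $n_0$, with probability at least $0.99$, the $t$-th query is low at $t$ for every $t$ and the output is low at $M$.

On this event the omitted terms are smaller than term $t$ near the $t$-th query, so all the answers are the true ones. The output has value at least $a/2>\epsilon$. Hence $Q\ge M$ in (i) and (ii).

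*Reduction to one scale.* For $\epsilon\le\rho\le2^{-8}$, let $P=\{j:\Delta_j+\epsilon\le\rho\}$. Grouping the numbers $\Delta_j+\epsilon$ dyadically shows that $|P|\rho^{-p}=\Omega(B_p)$ for some $\rho$. Fix this $\rho$ and set $M=\lfloor(256\rho)^{-p}\rfloor$. It remains to prove $Q=\Omega(M|P|)$.

Define the links

$$\chi_i(x)=(x_{[i-1]}-x_{[i]}-\tau)_+,\qquad i=1,\dots,M.$$

If $x$ is low at $i<M$, then $\chi_{i+1}$ vanishes near $x$. If $x$ is low at $M$, then $\sum_i\chi_i(x)\ge a/2$. Give link $i$ to a set $O_i\subseteq P$. In cases (i), (ii) and (iii), respectively, set

$$g_j=\frac12\max_{i:\,j\in O_i}\chi_i,\qquad g_j=\frac1{\sqrt M}\sum_{i:\,j\in O_i}\chi_i,\qquad g_j=\frac18\sum_{i:\,j\in O_i}\chi_i^2,$$

with $g_j=0$ if $j$ has no link. The first two functions are $1$-Lipschitz. The third has a $1$-Lipschitz gradient that vanishes at $x^*$, so it satisfies both assumptions.

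We will have $|O_i|=1$ in (i), and $|O_i|\ge|P|/2$ in (ii) and (iii). At a point that is low at $M$, the value $\max_{j\in P}g_j$ is then at least

$$\frac a{4M},\qquad\frac a{4\sqrt M},\qquad\frac{a^2}{64M},$$

respectively; for the last two bounds, average over $P$. Each of these exceeds $\rho$. Such a point is therefore not $\epsilon$-optimal.

*Deterministic methods.* Suppose that $Q<M\lceil|P|/2\rceil$. After adding dummy queries, we may divide the queries into $M$ rounds of length $\lceil|P|/2\rceil$, with the output as the very last query.

In round $i$, answer every query but the last using the links before $i$. When the last query of the round is asked, let $O_i$ be the set of members of $P$ not queried earlier in that round. Choose $\pi_i$ so that all points so far are low at $i$, and answer using the links up to $i$.

Then $|O_i|\ge|P|/2$. A query in round $i$ is low at $i,\dots,M$, so all links after $i$ vanish near it. Link $i$ was omitted only for components that do not contain it. Thus all answers are true for the final problem, and the output is low at $M$. This proves (ii) and (iii).

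*Randomized methods.* Let $O_i=\{j_i\}$, with all $j_i\in P$ and $\pi_i$ independent and uniform. Suppose that $Q\le M|P|/20$. In an auxiliary experiment, start a counter at $r=0$. Increase it by one when $r<M$ and the queried index is $j_{r+1}$, and then answer using the links up to $r$.

A point chosen while $r<i$ is independent of $\pi_i$. For large $n_0$, with probability at least $0.99$, every query and the output is low at all indices exceeding the counter at the time of its choice. On this event all answers are true.

Call a counter value *short* if it is left after at most $|P|/10$ queries. The indices that the method would try before finding $j_{r+1}$ do not depend on $j_{r+1}$. Each value is therefore short with probability at most $1/10$. Reaching $r=M$ requires at least $M/2$ short values, which has probability at most $1/5$ by Markov's inequality. The method thus succeeds with probability at most $0.21$, which proves (i). □

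Since $B_p\ge m/\ln(1/\epsilon)$, the term $m$ in Table I is covered as well. By truncation, part (i) also bounds the worst-case expected cost of methods that are always correct.

## 7. Improvement under random perturbations

The worst-case bound $m\epsilon^{-2/3}$ requires many components to be nearly tied at the solution. We show, in the spirit of smoothed analysis [20], that random shifts remove most of these ties, in any dimension. The first step is a leave-one-out stability argument of the kind used in [4].

**Assumption 3**
We have $f_j=f_j^0+\xi_j$, where the $f_j^0$ are fixed and satisfy Assumption 1. The $\xi_j$ are independent real random variables with densities at most $1/\sigma$, and $0<\sigma\le1$.

**Lemma 7**
Under Assumption 3, for each $\delta\in(0,1]$ there is a random point $u_\delta\in X$ with $f(u_\delta)\le f^*+\delta$ and

$$\mathbb E\,\#\{j:f_j(u_\delta)\ge f^*-r\}\le2\delta^{-2}+7rm/\sigma\qquad\text{for all }r\ge\delta.$$

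*Proof*
Fix $x^0\in X$, put $\tau=\delta/(2\ln(2m))$, and let $u=u_\delta$ minimize

$$F(x)=\tau\ln\sum_ie^{f_i(x)/\tau}+\frac\delta2\|x-x^0\|^2$$

over $X$. Then $f(u)\le F(u)\le F(x^*)\le f^*+\delta$. Let $w_i$ be proportional to $e^{f_i(u)/\tau}$, with sum $1$. At most $2\delta^{-2}$ indices have $w_j>\delta^2/2$.

Suppose that $w_j\le\delta^2/2$. Let $F_j$ be $F$ with the $j$-th summand removed, and let $u^j$ be its minimizer on $X$. Optimality of $u$ holds with a subgradient $\sum_iw_ig_i+\delta(u-x^0)$, where $g_i\in\partial f_i(u)$. Deleting $w_j$ and renormalizing gives a subgradient of $F_j$ at $u$ that differs from it by at most $2w_j$. Since $F_j$ is $\delta$-strongly convex,

$$\|u-u^j\|\le2w_j/\delta\le\delta.$$

Put $D_j=\max_{i\ne j}f_i-f_j$. As $w_j\le1/2$, we have $D_j(u)\ge-\tau\ln m\ge-\delta$. If also $f_j(u)\ge f^*-r$, then $D_j(u)\le r+\delta$, and hence

$$-3\delta\le D_j(u^j)\le r+3\delta.$$

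The quantity $D_j(u^j)+\xi_j$ is independent of $\xi_j$. The last event thus has probability at most $7r/\sigma$. Summing over $j$ completes the proof. □

**Theorem 3**
Under Assumption 3, Algorithm 1 with $p=2/3$ and Algorithm 3 finds an $\epsilon$-optimal point of the perturbed problem with

$$\tilde O\big(m/\sigma+\epsilon^{-2}\big)$$

evaluations, in expectation over the shifts and the algorithm. The algorithm need not know $\sigma$.

*Proof*
Put $\mu=m/\sigma$ and $K=1+\lfloor\log_2(1/\epsilon)\rfloor$. For $0\le i<K$, let $\delta_i=2^i\epsilon$ and $\theta_i=2^{-i}/(2K)$. Define

$$u=\sum_i\theta_iu_{\delta_i}+\Big(1-\sum_i\theta_i\Big)x^*,\qquad d_j=f^*+\epsilon-f_j(u).$$

Since $\sum_i\theta_i\delta_i=\epsilon/2$, convexity gives $d_j\ge\epsilon/2$ and, for every $i$,

$$d_j\ge\theta_i\big(f^*-f_j(u_{\delta_i})\big).$$

For $\rho\in[\epsilon,1]$, Lemma 7 with $r=\rho/\theta_i$ now yields

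$$\mathbb E\,\#\{j:d_j\le\rho\}\le2\delta_i^{-2}+14K\mu\rho\,\delta_i/\epsilon.$$

Choose the largest $\delta_i$ not exceeding $\max\{\epsilon,(\epsilon/(\mu\rho))^{1/3}\}$. The right side is then $O\big(K[\mu\rho+(\mu\rho/\epsilon)^{2/3}]\big)$. Grouping the $d_j$ dyadically, we obtain

$$\mathbb E\,H_{2/3}\le2m+2\sum_{\rho\in\{\delta_0,\dots,\delta_{K-1}\}}\rho^{-2/3}\,\mathbb E\,\#\{j:d_j\le\rho\}=O\big(K^2[\mu+\mu^{2/3}\epsilon^{-2/3}]\big).$$

By Young's inequality, $\mu^{2/3}\epsilon^{-2/3}\le\mu+\epsilon^{-2}$. Theorem 1(i) finishes the proof. □

**Remark 2**
Tang, Chen and Jian [21] measure cost in equivalent objective evaluations, that is, component evaluations divided by $m$. For fixed $\sigma$ and $m\ge\epsilon^{-2}$, Theorem 3 bounds the expectation of this number by a power of $\ln(2m/\epsilon)$. Without the perturbation it can be of order $\epsilon^{-2/3}$.

## 8. Conclusions

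Up to logarithms, a component with slack $\Delta_j\le1$ adds $(\Delta_j+\epsilon)^{-p}$ to the number of evaluations in a normalized convex minimax problem. For Lipschitz components $p=2/3$ with randomization and $p=1$ without it, and a term $\epsilon^{-2}$ is paid once. For smooth components and deterministic methods, $p=1/2$ and that term is absent.

The lower bounds concern the worst high-dimensional problem with given small slacks, so individual problems may be easier. We have counted evaluations only. The quadratic programs may contain many cuts, the constants have not been optimized, and no numerical experiments are reported.
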